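# The minimax rate for estimating the varifold of a $C^{1,a}$ hypersurface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent noiseless points on a piecewise $C^{1,a}$ hypersurface of $\mathbb R^{d+1}$, with $d\ge2$ and $0<a<1$. The sampling density is unknown, bounded above and below, and piecewise $C^{0,b}$. Set
$$\gamma=\frac{a(1-a)^2}{d+(3d-1)a-da^2},\qquad \alpha=\frac ad+\gamma .$$
We prove that the minimax risk for the varifold in bounded Lipschitz distance has exact order $N^{-\alpha}$, provided that $b/(d+2b)\ge\gamma$ and that the constant defining the class is large enough. The condition on $b$ holds whenever $b\ge a$. The lower bound already holds for uniform samples on closed hypersurfaces. For smaller $b$ we obtain an upper bound that is still polynomially smaller than $N^{-a/d}$, but we do not prove it optimal.

## Context

Varifolds describe smooth surfaces, singular surfaces and point clouds within one framework [4]. Their statistical study starts from a kernel estimator $W_{r,\delta,N}$, built from a density estimate at scale $\delta$ and covariance matrices at scale $r$. For Ahlfors regular rectifiable measures, [2, Theorem 2] bounds the distance from $W_{r,\delta,N}$ to its deterministic version by a multiple of $N^{-1/d}/\min(\delta,r)$ when $d>2$, with an extra logarithm when $d=2$. Boricaud and Buet [3] also control the bias. For piecewise $C^{1,a}$ sets with piecewise $C^{0,b}$ densities, in any codimension, they estimate the varifold itself at rate
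$$N^{-\min(a,b)/(d+2\min(a,b))}.$$
Eto and Isobe [7] obtain the same rate for the weight measure of an oriented point cloud.

On $C^k$ manifolds with $k\ge2$, sharp rates are known for tangent spaces, up to logarithms [1], and for measures in Wasserstein distance [5]. The tangent rate of [1] formally becomes $N^{-a/d}$ when $k=1+a$. The authors of [3] point to this benchmark and leave minimax lower bounds open. We determine the rate for hypersurfaces, in the range of parameters stated above, and find that it is faster than the benchmark.

Several of our tools are borrowed. The power spectrum of $e^{i\omega u}$ is known to approximate the distribution of $\nabla u$; see Gurumoorthy, Rangarajan and Corring [8]. The windowed version used here is the Husimi transform of semiclassical analysis [9]. Exceptionally close pairs of design points are known to accelerate variance estimation [10, 11]. Our sum over resolutions is in the spirit of Dudley [6]. The lower bound combines Assouad's method [12] with moment matching, as used for instance in [13].

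## Question

Given:

- an unknown piecewise $C^{1,a}$ hypersurface $S\subset\mathbb R^{d+1}$, with $d\geq2$ and $0<a<1$;
- $N$ independent points with law $\theta\mathcal H^d_{|S}$, where $\theta$ is unknown, bounded above and below, and piecewise $C^{0,b}$.

**Problem:** what is the smallest achievable error for the varifold of $S$?

**Answer:** it is of order $N^{-\alpha}$ when $b/(d+2b)\ge\gamma$ (Theorems 1 and 2, for the class of Definition 3 with $L$ large enough).

For $C^{1,1/2}$ surfaces in $\mathbb R^3$ the condition reads $b\ge1/15$, and the optimal exponent is $9/32$. The exponent of [3] is at most $1/6$ in this case, and the benchmark is $1/4$.

## Statistical framework

Throughout, $d\ge2$, $n=d+1$, $0<a<1$, $0<b\le1$ and $L\ge1$. The Grassmannian $G_{d,n}$ carries the operator distance between projectors. We write $[\,\cdot\,]_a$ for the Hölder seminorm and $D_r$ for the open ball of radius $r$ centred at $0$ in $\mathbb R^d$. For $A\in\mathbb R^d$, let $T(A)$ be the graph of $x\mapsto A\cdot x$, and let $J(A)=\sqrt{1+|A|^2}$.

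**Definition 1** (Varifold and loss)**.** The varifold of a $d$-rectifiable set $S$ is the measure $V_S=\mathcal H^d_{|S}\otimes\delta_{T_xS}$ on $\mathbb R^n\times G_{d,n}$. For finite measures on this space,
$$\beta(V,W)=\sup\{|V(f)-W(f)|:\ \|f\|_\infty\le1,\ \operatorname{Lip}(f)\le1\}.$$

**Definition 2** (Regular point)**.** Let $\mu=\theta\mathcal H^d_{|S}$. A point $x\in S$ is *$r$-regular* if both of the following hold.

- In some orthonormal coordinates centred at $x$, the set $S$ coincides in $B(x,r)$ with the graph of a function $u:\mathbb R^d\to\mathbb R$ such that $u(0)=0$, $\nabla u(0)=0$ and $[\nabla u]_a\le L$.
- $[\theta]_b\le L$ on $S\cap B(x,r)$.

**Definition 3** (Piecewise Hölder class)**.** The class $\mathcal P=\mathcal P(d,a,b,L)$ consists of the probability measures $\mu=\theta\mathcal H^d_{|S}$, with $S\subset\mathbb R^n$ compact and $d$-rectifiable, such that:

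- $L^{-1}\le\theta\le L$;
- $L^{-1}r^d\le\mathcal H^d(S\cap B(x,r))\le Lr^d$ for $x\in S$ and $0<r\le1$;
- for $0<r\le1/L$, the points of $S$ that are not $r$-regular have $\mathcal H^d$-measure at most $Lr$.

The subclass $\mathcal P_0$ consists of those $\mu\in\mathcal P$ for which $S$ is a closed connected hypersurface, $\theta$ is constant, and every point is $1/L$-regular.

This class is modelled on that of [3]. It allows boundaries, creases, transversal crossings and jumps of the density.

The symbol $\lesssim$ hides constants depending only on $d,a,b,L$. To a target accuracy $\varepsilon\in(0,1)$ we attach the quantities
$$h=N^{-1/d},\quad \eta=h^a,\quad \ell=\varepsilon^{1/a},\quad K=\frac\eta\varepsilon,\quad \Gamma=N^2\ell^dK^{1-d}\varepsilon^{d(2-a)}.$$
Direct computation gives
$$N\ell^d=K^{-d/a},\qquad N\varepsilon^{d(2-a)}=\Gamma K^{d/a+d-1},\qquad \Gamma=(N^\alpha\varepsilon)^{d/a+3d-1-ad}.\tag{1}$$

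Informally, the varifold may occupy $\varepsilon^{-d(2-a)}$ cells of size $\varepsilon$ in position and slope. About $N^2\ell^d$ pairs of points lie within distance $\ell$, and each pair gives one directional derivative to accuracy $\varepsilon$. The other $d-1$ derivatives are known only to accuracy $\eta$, which costs the factor $K^{1-d}$. Thus $\Gamma$ counts useful pairs per cell, and both theorems turn on whether it is large or small.

## Density and pilot estimators

For the upper bound, put $b'=\min(a,b)$. Let $K=2^{j_*}$ be the largest power of two not exceeding $\min(N^\gamma,N^{b'/(d+2b')})$, and set $\varepsilon=\eta/K$.

Since $d+(3d-1)a-da^2\ge d+2a$, we have $\gamma\le a/(d+2a)$. Therefore
$$N^{-\alpha}\le\varepsilon\le2\max\big(N^{-\alpha},N^{-a/d-b/(d+2b)}\big).\tag{2}$$
In particular $\Gamma\ge1$, and (1) gives
$$h\le\varepsilon^{2-a},\qquad h^{1+a}\le\varepsilon^2,\qquad N\varepsilon^d\ge K^2,\qquad e^{-cN\varepsilon^d}\lesssim\varepsilon\tag{3}$$
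for each fixed $c>0$. We assume $N$ large, so that $\varepsilon$ is small.

We first work in a single chart.

**Definition 4** (Local model)**.** Fix $M=M(d,a,b,L)\ge1$. The unknowns are functions $u,\rho$ on $D_{3\varepsilon}$ with
$$|\nabla u|\le M\varepsilon^a,\qquad[\nabla u]_a\le M,\qquad M^{-1}\le\rho\le M,\qquad[\rho]_{b'}\le M.$$
An observation is either a pair $(Y,u(Y))$, where $Y$ has sub-probability density $\rho$, or a blank. We receive two independent samples of $N$ observations, the *pilot sample* and the *main sample*. We are also given an $M/\varepsilon$-Lipschitz function $\phi:\mathbb R^d\times\mathbb R\to[0,1]$ with $\phi(x,\cdot)=0$ for $|x|\ge\varepsilon$.

Let $\mathcal L=\eta\mathbb Z^d\cap\overline{D_{M\varepsilon^a}}$. Since $\eta\le\varepsilon^a$, this set has $\lesssim(\varepsilon^a/\eta)^d$ elements.

**Lemma 1.** *From the pilot sample one can construct $\hat A:D_\varepsilon\to\mathcal L$, $w:D_\varepsilon\to[0,1]$ and $\hat\rho:D_{2\varepsilon}\to[M^{-1},M]$ such that, at every point,*
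$$\mathbb E|\hat A(x)-\nabla u(x)|^{21}\lesssim\eta^{21},\qquad\mathbb E|w(x)-\phi(x,u(x))|\lesssim\varepsilon,\qquad\mathbb E|\hat\rho(y)-\rho(y)|^2\lesssim K^{-2}.$$

*Proof.* Let $e_0=0$ and let $e_1,\dots,e_d$ be the standard basis. Given $x$, let $s(x)$ be the smallest $s\in\{h,2h,4h,\dots\}$, $s\le\varepsilon$, for which each of the balls $B(x+se_i,s/(10d))$ contains a pilot point. Interpolate the first observation in each ball by an affine function $\tilde u_x$. The interpolation simplex is uniformly nondegenerate, so
$$|\nabla\tilde u_x-\nabla u(x)|\lesssim s(x)^a,\qquad|\tilde u_x(x)-u(x)|\lesssim s(x)^{1+a}.$$
If there is no such $s$, put $s(x)=\varepsilon$ and $\tilde u_x=0$. This has probability $\lesssim e^{-cN\varepsilon^d}$, and the first estimate remains true.

We have $\mathbb P(s(x)>t)\lesssim e^{-cNt^d}$, so $\mathbb E\,s(x)^p\le C_ph^p$ for every $p>0$. Let $\hat A(x)$ be a point of $\mathcal L$ nearest to $\nabla\tilde u_x$. Then $|\hat A(x)-\nabla u(x)|\lesssim s(x)^a+\eta$, which gives the first bound. Let $w(x)=\phi(x,\tilde u_x(x))$. Its mean error is $\lesssim h^{1+a}/\varepsilon+e^{-cN\varepsilon^d}\lesssim\varepsilon$ by (3).

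Finally, put $\delta=hK^{2/d}$, which is at most $\varepsilon$ by (3). Let $\hat\rho(y)$ be the number of pilot points in $B(y,\delta)$ divided by $N|D_\delta|$, truncated to $[M^{-1},M]$. Its mean square error is $\lesssim\delta^{2b'}+(N\delta^d)^{-1}$. Both terms are at most $K^{-2}$, because $K\le N^{b'/(d+2b')}$. ∎

## Tangent distribution estimators

We now correct the pilot by estimating the distribution of $\nabla u$ at resolutions running from $\eta$ down to $\varepsilon$. Put $\kappa=1/10$ and, for $0\le j\le j_*$,
$$q_j=2^{j_*-j},\qquad s_j=\varepsilon q_j,\qquad t_j=\ell q_j^{-\kappa},\qquad r_j=\eta q_j^{\kappa},\qquad\omega_j=\frac1{s_jt_j}.$$
Thus $s_0=\eta$ and $s_{j_*}=\varepsilon$. Let
$$\varphi_t(y)=(\pi t^2)^{-d/4}e^{-|y|^2/(2t^2)},\qquad k_s=\varphi_s^2.$$
The function $k_s$ is a probability density, and $k_s*k_{\sqrt3s}=k_{2s}$.

Set $m=\mathbf 1_{D_{2\varepsilon}}/\hat\rho$. For $x\in D_\varepsilon$, $\omega\in[\omega_j,2\omega_j]$ and $t=1/(s_j\omega)\in[t_j/2,t_j]$, define
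$$\psi_{j,x,\omega}(y,A)=\Big(\frac\omega{2\pi}\Big)^{d/2}\varphi_t(y-x)\,m(y)\,e^{i\omega(u(y)-A\cdot y)}.$$
This quantity is computable at an observed point $y$. We set it to zero at a blank.

**Definition 5** (Empirical spectrum)**.** With $Y_1,\dots,Y_N$ the main sample, let
$$\hat H_j(x,A)=\frac1{N(N-1)}\sum_{i\ne i'}\frac1{\omega_j}\int_{\omega_j}^{2\omega_j}\operatorname{Re}\big[\psi_{j,x,\omega}(Y_i,A)\overline{\psi_{j,x,\omega}(Y_{i'},A)}\big]\,d\omega.$$

Conditionally on the pilot sample, $\hat H_j(x,A)$ has mean
$$H_j(x,A)=\frac1{\omega_j}\int_{\omega_j}^{2\omega_j}|F_{j,x,\omega}(A)|^2d\omega,\qquad F_{j,x,\omega}(A)=\int\psi_{j,x,\omega}(y,A)\rho(y)\,dy.$$

**Lemma 2.** *We have $\|F_{j,x,\omega}\|_{L^2}\le M^2$. Moreover, there is a function $F^0_{j,x,\omega}$ with $|F^0_{j,x,\omega}(A)|^2=k_{s_j}(A-\nabla u(x))$ and*
$$\big(\mathbb E\|F_{j,x,\omega}-F^0_{j,x,\omega}\|_{L^2}^2\big)^{1/2}\lesssim\tau_j:=K^{-1}+q_j^{-1-\kappa a}.$$

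*Proof.* The first claim is Plancherel's theorem. Define $F^0$ like $F$, with $m\rho$ replaced by $1$ on $\mathbb R^d$ and $u$ replaced by its affine Taylor polynomial $u_x$ at $x$. The Fourier transform of a Gaussian gives $|F^0|=\varphi_{1/(\omega t)}(\cdot-\nabla u(x))$, as required. By Plancherel's theorem again,
$$\|F-F^0\|_{L^2}^2=\int\varphi_t(y-x)^2\,\big|m\rho\,e^{i\omega(u-u_x)}-1\big|^2(y)\,dy.$$
For $|y-x|<\varepsilon$, the last modulus is $\lesssim|\hat\rho(y)-\rho(y)|+\omega|y-x|^{1+a}$. Elsewhere it is bounded. Since $t/\varepsilon\le\varepsilon^{1/a-1}$, the Gaussian tail contributes $\lesssim\varepsilon^2\le K^{-2}$. We conclude with Lemma 1 and the bound $\omega t^{1+a}=t^a/s_j\le q_j^{-1-\kappa a}$. ∎

For a Lipschitz function $g$ on $\mathbb R^d$ and $A_0\in\mathcal L$, put
$$G_0(A_0,A)=g(A)-g(A_0),\qquad G_j(A_0,A)=g(A)-g*k_{\sqrt3s_j}(A)\quad(j\ge1).$$
Since $s_{j-1}=2s_j$, these functions telescope: for every $A_1\in\mathbb R^d$,
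$$g(A_0)+\sum_{j=0}^{j_*}\int G_j(A_0,A)\,k_{s_j}(A-A_1)\,dA=g*k_\varepsilon(A_1).\tag{4}$$

**Definition 6** (Local estimator)**.** Let $\Lambda$ be the linear functional
$$\Lambda(g)=\int_{D_\varepsilon}w(x)\Big[g(\hat A(x))+\sum_{j=0}^{j_*}\int_{B(\hat A(x),r_j)}G_j(\hat A(x),A)\,\hat H_j(x,A)\,dA\Big]dx.$$

**Proposition 1.** *In the local model,*
$$\mathbb E\sup_{\|g\|_\infty\le1,\ \operatorname{Lip}(g)\le1}\Big|\Lambda(g)-\int_{D_\varepsilon}\phi(x,u(x))\,g(\nabla u(x))\,dx\Big|\lesssim\varepsilon^{d+1}.$$

*Proof.* Uniformly in $g$, we have $|G_0|\le|A-A_0|$ and $|G_j|\lesssim s_j$ for $j\ge1$. In particular,
$$|G_j(A_0,A)|\lesssim s_jq_j^\kappa\qquad\text{for }A\in B(A_0,r_j),\ j\ge0.\tag{5}$$
Below, $G_j$ enters only through these bounds, so every estimate holds for the supremum over $g$.

In the target, replace $\phi(x,u(x))$ by $w(x)$ and $g$ by $g*k_\varepsilon$. By Lemma 1 this costs $\lesssim\varepsilon^{d+1}$. Then apply (4) with $A_0=\hat A(x)$ and $A_1=\nabla u(x)$. Three errors remain at each level $j$.

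*Truncation.* Fix $x$. Let $A$ have density $k_{s_j}(\cdot-\nabla u(x))$, independently of the pilot, and put $\Delta=|A-\hat A(x)|$. Lemma 1 and $s_j\le\eta$ give $\mathbb E\Delta^{21}\lesssim\eta^{21}$. By Markov's inequality, removing the region $\{\Delta\ge r_j\}$ costs in mean
$$\lesssim s_j(\eta/r_j)^{20}=\varepsilon q_j^{-1}.$$
For $j=0$ we used $|G_0|\le\Delta$ and $s_0=\eta$. After integration in $x$ and summation in $j$, the total is $\lesssim\varepsilon^{d+1}$.

*Bias.* Let $\bar G_j$ be the bound on $|G_j|$, namely $|A-\hat A(x)|$ for $j=0$ and $Cs_j$ for $j\geq1$. The moment bound on $\Delta$ gives $\mathbb E\|\bar G_jF^0\|_{L^2}^2\lesssim s_j^2$. Use
$$\big||F|^2-|F^0|^2\big|\le|F-F^0|^2+2|F^0|\,|F-F^0|,$$
together with (5), Lemma 2 and the Cauchy–Schwarz inequality. This yields
$$\mathbb E\int_{B(\hat A(x),r_j)}\bar G_j\,\big|H_j(x,A)-k_{s_j}(A-\nabla u(x))\big|\,dA\lesssim s_jq_j^\kappa\tau_j^2+s_j\tau_j\lesssim s_j\tau_j,$$
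because $\tau_j\le2/q_j$. Now $\sum_js_j\tau_j=\varepsilon\sum_j(q_j/K+q_j^{-\kappa a})\lesssim\varepsilon$. After integration in $x$, the total is again $\lesssim\varepsilon^{d+1}$.

*Fluctuation.* Condition on the pilot sample, fix $j$, and drop the index from $q,s,t,r$. Let
$$\Omega=\{(A_0,A):A_0\in\mathcal L,\ A\in B(A_0,r)\},$$
equipped with counting measure times Lebesgue measure. Then $|\Omega|\lesssim\varepsilon^{ad}q^{\kappa d}$. Define
$$U(A_0,A)=\int_{\{\hat A=A_0\}}w(x)\hat H_j(x,A)\,dx.$$
By (5), replacing $H_j$ by $\hat H_j$ costs at most $Csq^\kappa|\Omega|^{1/2}\|U-\mathbb EU\|_{L^2(\Omega)}$.

The function $U$ is a U-statistic with a symmetric kernel $\mathcal K(y,y')\in L^2(\Omega)$. Its Hoeffding decomposition gives
$$\mathbb E\|U-\mathbb EU\|^2\lesssim N^{-1}\,\mathbb E\big\|\mathbb E[\mathcal K(Y_1,Y_2)\mid Y_1]\big\|^2+N^{-2}\,\mathbb E\|\mathcal K(Y_1,Y_2)\|^2.\tag{6}$$

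For the first term, Minkowski's inequality in $(x,\omega)$ and $\|F\|_{L^2}\lesssim1$ give
$$\|\mathbb E\,\mathcal K(y,Y_2)\|\lesssim\omega_j^{d/2}\int\varphi_t(y-x)\,dx\lesssim s^{-d/2}.$$
An observation is non-blank with probability $\lesssim\varepsilon^d$. Hence the first expectation in (6) is $\lesssim\varepsilon^ds^{-d}$.

For the second term, fix $x$ and $y\ne y'$. The $\omega$-average in Definition 5 is the real part of
$$\frac1{\omega_j}\int_{\omega_j}^{2\omega_j}\Xi(\omega)\,e^{-i\omega A\cdot(y-y')}d\omega,\qquad|\Xi(\omega)|\lesssim\omega_j^d\,\varphi_t(y-x)\varphi_t(y'-x),$$
where $\Xi$ does not depend on $A$. This expression depends on $A$ only through the scalar $A\cdot(y-y')$. By the one-dimensional Plancherel theorem, its squared $L^2$ norm on any ball of radius $r$ is
$$\lesssim\frac{r^{d-1}}{|y-y'|}\,\omega_j^{2d-1}\,\varphi_t(y-x)^2\varphi_t(y'-x)^2.$$
Apply Minkowski's inequality in $x$, using $\int\varphi_t(y-x)\varphi_t(y'-x)\,dx=e^{-|y-y'|^2/(4t^2)}$. Since $d\ge2$, the singularity $|y-y'|^{-1}$ is integrable, and we obtain
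$$\mathbb E\|\mathcal K(Y_1,Y_2)\|^2\lesssim\varepsilon^dr^{d-1}\omega_j^{2d-1}t^{d-1}=\varepsilon^dr^{d-1}s^{1-2d}t^{-d}.$$

Inserting the values of $r,s,t$ in (6) gives
$$|\Omega|\,\mathbb E\|U-\mathbb EU\|^2\lesssim\varepsilon^{2d}\Big(\frac{q^{-d+\kappa d}}{N\varepsilon^{d(2-a)}}+\frac{q^{1-2d+3\kappa d}}\Gamma\Big)\lesssim\varepsilon^{2d}q^{1-2d+3\kappa d}.$$
The last step uses $\Gamma\ge1$ and $N\varepsilon^{d(2-a)}\ge K^{d-1}\ge q^{d-1}$, from (1). The mean fluctuation error at level $j$ is therefore
$$\lesssim\varepsilon^{d+1}q_j^{\,3/2-d+\kappa(1+3d/2)}\le\varepsilon^{d+1}q_j^{-1/10}.$$
Summing over $j$ completes the proof. ∎

## Varifold estimators

**Theorem 1.** *Let $d\ge2$, $0<a<1$, $0<b\le1$ and $L\ge1$. There are estimators $\hat V_N$, each a finite nonnegative combination of Dirac masses on $\mathbb R^{d+1}\times G_{d,d+1}$, such that*
$$\sup_{\mu\in\mathcal P}\mathbb E\,\beta(\hat V_N,V_S)\le C\big(N^{-\alpha}+N^{-a/d-b/(d+2b)}\big),\qquad C=C(d,a,b,L).$$

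*Proof.* We may assume that $N$ is large and, at the cost of a constant, that three independent samples of size $N$ are available. The first chooses the charts. The other two serve as pilot and main samples. By (2), it suffices to bound the risk by $C\varepsilon$.

*Construction.* Let $(\phi_z)$, $z\in(\varepsilon/\sqrt n)\mathbb Z^n$, be the partition of unity by tensor products of tent functions. Each $\phi_z$ vanishes outside $B(z,\varepsilon)$ and is $C/\varepsilon$-Lipschitz.

If the first sample misses $B(z,2\varepsilon)$, put $\hat V_z=0$. Otherwise, choose measurably an affine hyperplane $P_z$ minimising the largest distance to the first-sample points in $B(z,10\varepsilon)$. Take orthonormal coordinates in which $P_z=\mathbb R^d\times\{0\}$ and $z$ projects to $0$. In the other two samples, keep the points of $B(z,10\varepsilon)$ that project into $D_{3\varepsilon}$, and declare the rest blank.

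Compute $\Lambda$ from these data with $\phi=\phi_z$; the construction makes sense for arbitrary data. Fix a smooth compactly supported function $\chi_0$ equal to $1$ on $D_1$, and put
$$\Lambda_z(f)=\Lambda(g_f),\qquad g_f(A)=f(z,T(A))\,J(A)\,\chi_0(A).$$

Fix a finite family of nonnegative, finitely supported measures on $\{z\}\times G_{d,n}$, each of mass $\lesssim\varepsilon^d$, with the following property: every nonnegative measure on $B(z,\varepsilon)\times G_{d,n}$ of mass at most $L(2\varepsilon)^d$ lies within $\beta$-distance $C\varepsilon^{d+1}$ of the family. Let $\hat V_z$ minimise $\beta(\cdot,\Lambda_z)$ over this family, and set $\hat V_N=\sum_z\hat V_z$.

The measure $\phi_zV_S$ has mass at most $L(2\varepsilon)^d$. Hence $\beta(\hat V_z,\phi_zV_S)\lesssim\varepsilon^d$ always, and whenever $\Lambda_z$ is defined,
$$\beta(\hat V_z,\phi_zV_S)\le2\beta(\Lambda_z,\phi_zV_S)+C\varepsilon^{d+1}.\tag{7}$$

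*Bad indices.* Only indices with $\operatorname{dist}(z,S)<2\varepsilon$ contribute. For these, $\mathcal H^d(S\cap B(z,3\varepsilon))\ge\varepsilon^d/L$. The balls $B(z,3\varepsilon)$ have bounded overlap and $\mathcal H^d(S)\le L$, so there are $\lesssim\varepsilon^{-d}$ such indices.

Call $z$ *good* if $B(z,3\varepsilon)$ contains a $100\varepsilon$-regular point. By the same overlap argument and Definition 3, there are $\lesssim\varepsilon^{1-d}$ contributing indices that are not good. Their total error is $\lesssim\varepsilon$.

*Good indices.* Let $z$ be good, with regular point $p$. Let $E_z$ be the event that the first sample meets $B(y,\varepsilon/(100d))$ for every $y\in S\cap B(z,10\varepsilon)$. A covering argument and (3) give $\mathbb P(E_z^c)\lesssim e^{-cN\varepsilon^d}\lesssim\varepsilon$.

Work on $E_z$. If the first sample misses $B(z,2\varepsilon)$, then $S$ misses $B(z,\varepsilon)$ and there is no error. Otherwise, all first-sample points in $B(z,10\varepsilon)$ are within $C\varepsilon^{1+a}$ of the affine tangent plane at $p$. By minimality, they are also within $C\varepsilon^{1+a}$ of $P_z$. Among them are $d+1$ points whose projections on the tangent plane form a uniformly nondegenerate simplex of size $\varepsilon$. The two hyperplanes therefore make an angle $\lesssim\varepsilon^a$, and $\operatorname{dist}(p,P_z)\lesssim\varepsilon^{1+a}$.

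By the implicit function theorem, $S$ coincides in $B(z,10\varepsilon)$ with the graph over $P_z$ of a function $u$ satisfying
$$|u|\lesssim\varepsilon^{1+a},\qquad|\nabla u|\lesssim\varepsilon^a,\qquad[\nabla u]_a\lesssim1.$$
Since $\operatorname{dist}(z,P_z)\le3\varepsilon$, the graph over $D_{3\varepsilon}$ lies in $B(z,10\varepsilon)$. Conditionally on the first sample, we are thus in the local model with $\rho(y)=\theta(y,u(y))J(\nabla u(y))$, for a suitable $M$.

Let $\|f\|_\infty\le1$ and $\operatorname{Lip}(f)\le1$. Then $g_f$ is bounded and Lipschitz with uniform constants, and the area formula gives
$$\Big|(\phi_zV_S)(f)-\int_{D_\varepsilon}\phi_z(x,u(x))\,g_f(\nabla u(x))\,dx\Big|\lesssim\varepsilon^{d+1}.$$
Proposition 1, (7) and the bound on $\mathbb P(E_z^c)$ now give $\mathbb E\,\beta(\hat V_z,\phi_zV_S)\lesssim\varepsilon^{d+1}$. Summing over the good indices proves the theorem. ∎

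## A matching lower bound

**Theorem 2.** *Let $d\ge2$ and $0<a<1$. There are $L_0$, $N_0$ and $c_0>0$, depending only on $d$ and $a$, such that for $L\ge L_0$, $0<b\le1$ and $N\ge N_0$,*
$$\inf_{\hat V}\sup_{\mu\in\mathcal P_0}\mathbb E\,\beta(\hat V,V_S)\ge c_0N^{-\alpha}.$$
*The infimum is over all estimators based on $N$ observations.*

In this section $\varepsilon=\lambda N^{-\alpha}$, where $\lambda\in(0,1)$ is a small constant chosen at the end. Implicit constants depend only on $d$ and $a$, and $N$ is large in terms of $\lambda$. By (1), $\Gamma$ is a positive power of $\lambda$, $K\to\infty$, $N\ell^d\to0$, and $\ell\ll h\ll\varepsilon$. Fix an integer $p$ with $2p\alpha>1$, so that $N\varepsilon^{2p}\le1$. Distances between points and cubes are taken in the sup norm.

### A random hypersurface

Let $\Sigma$ be a smooth closed connected hypersurface with $\Sigma\cap[-3,3]^{d+1}=[-3,3]^d\times\{0\}$. For a small function $u$ supported in $[-2,2]^d$, let $S_u$ be obtained by replacing this flat piece by the graph of $u$. A *block* is a cube $Q\subset[0,1]^d$ of the grid $\ell\mathbb Z^d$, and $x_Q$ denotes its centre. We take
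$$u=u_0+\sum_Qv_Q,$$
with the following ingredients.

*The background.* Let $\zeta$ be smooth, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. For scales $r=2^i\ell\le\varepsilon$, $i\ge0$, and points $z\in r\mathbb Z^d\cap[0,1]^d$, let $\xi_{r,z}=(\xi^0_{r,z},\xi'_{r,z})$ be independent and uniform in $[-1,1]\times[-1,1]^d$. Put
$$u_0(x)=\sum_{r,z}r^{1+a}\,\zeta\Big(\frac{x-z}r\Big)\Big(\xi^0_{r,z}+\xi'_{r,z}\cdot\frac{x-z}r\Big).$$
For each block $Q$ and scale $r$, there is a point $z$ with $Q\subset z+[0,r]^d$. We call the corresponding summand the *$(Q,r)$-term*. It is affine on $Q$, with gradient $r^a\xi'_{r,z}$, and it is supported within distance $3r$ of $Q$.

*The cells.* A *cell* is a pair $c=(R,A)$, where $R$ is a half-open cube of the grid $\varepsilon\mathbb Z^d$ meeting $[0,1]^d$, and $A\in\varepsilon\mathbb Z^d\cap D_1$. The cell $c_Q=(R,A)$ of a block is determined by
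$$x_Q\in R,\qquad\nabla u_0(x_Q)\in A+[0,\varepsilon)^d.$$
Attach independent uniform signs $\sigma_c$ to the cells, independently of $\xi$.

*The oscillations.* Let $\chi$ be a nonzero smooth function supported in $(-\frac12,\frac12)^d$, and put
$$v_Q(x)=\ell^{1+a}\chi\Big(\frac{x-x_Q}\ell\Big)\cos\Big(m_Q\frac{(x-x_Q)_1}\ell+U_Q\Big).$$
Given $(\xi,\sigma)$, all the variables $U_Q,m_Q$ are independent. The phase $U_Q$ is uniform modulo $2\pi$, and
$$\mathbb P(m_Q=i\mid\xi,\sigma)=4^{-p}\binom{2p}i\Big(1+\tfrac12\sigma_{c_Q}(-1)^i\Big),\qquad0\le i\le2p.$$
By the finite difference identity, changing $\sigma_{c_Q}$ from $-1$ to $1$ leaves the moments of $m_Q$ of order less than $2p$ unchanged. It increases the moment of order $2p$ by $4^{-p}(2p)!$.

For fixed $x\in Q$, the argument $\Phi$ of the cosine is uniform modulo $2\pi$ and independent of $m_Q$. With $\chi$ and $\nabla\chi$ evaluated at $(x-x_Q)/\ell$,
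$$v_Q(x)=\ell^{1+a}\chi\cos\Phi,\qquad\nabla v_Q(x)=\varepsilon\,(\nabla\chi\cos\Phi-m_Q\,\chi\sin\Phi\;e_1).\tag{8}$$

The layer of $u_0$ at scale $r$ has gradient $\lesssim r^a$ and Hessian $\lesssim r^{a-1}$. The same holds for $\sum_Qv_Q$ with $r=\ell$. Since $0<a<1$, we have $\sum_r\min(r^a,r^{a-1}t)\lesssim t^a$ for all $t>0$. It follows that
$$|u|\lesssim\varepsilon^{1+a},\qquad|\nabla u|\lesssim\varepsilon^a,\qquad[\nabla u]_a\lesssim1,$$
and likewise for $u_0$. The uniform law on $S_u$ therefore belongs to $\mathcal P_0$ for $L\ge L_0(d,a)$.

### A more informative experiment

Draw $4N$ independent uniform *candidates* $X_i$ on $\Sigma$, and lift them to $S_u$. Accept each one independently with probability $J(\nabla u(X_i))/2\in[\frac12,\frac34]$, where $J=1$ off the flat piece. The *data* consist of all candidates, their heights $u(X_i)$, and the acceptance indicators $I_i$.

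The accepted lifted points are independent and uniform on $S_u$. There are at least $N$ of them except with probability $e^{-cN}$. Any estimator based on $N$ observations thus gives an estimator based on the data, with risk larger by at most $Ce^{-cN}$: use the first $N$ accepted points, or return $0$ if there are too few. It suffices to bound from below the Bayes risk in this experiment.

Call a block *single* if it contains exactly one candidate. Call it a *pair block* if it contains exactly two and its distance $\Delta_Q$ to all other candidates is at least $8\ell$. All other blocks containing candidates are *crowded*.

For a pair block, let $r_Q$ be the largest scale not exceeding $\min(h,\Delta_Q/8)$, and call the $(Q,r_Q)$-term *private*. This term vanishes near every other candidate and on every other occupied block. In particular, different pair blocks have different private terms.

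Let $X,X'$ be the candidates of a pair block, let $e=(X'-X)/|X'-X|$, and let $\xi=\xi_{r_Q,z}$ be its private coefficient. Define
$$Z_Q=\Big(\xi^0+\xi'\cdot\frac{X-z}{r_Q},\ \xi'\cdot e\Big),\qquad W_Q=\text{the projection of }\xi'\text{ on }e^\perp.$$
Let $\mathcal G$ be generated by the candidates, the non-private coefficients and all the $Z_Q$. This $\sigma$-field is independent of the signs. It determines $u_0$ at every candidate, and it determines $u_0$ on every single or crowded block.

Given $\mathcal G$, the variables $W_Q$ are independent. Consequently, given $(\mathcal G,\sigma)$, the data in different blocks are independent. The remaining data are independent of these, and their law does not depend on $\sigma$.

Let $\mathsf H_c$ be the Hellinger distance between the two conditional laws of the data given $(\mathcal G,\sigma)$ obtained by setting $\sigma_c=1$ and $\sigma_c=-1$. We use the normalisation $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $\mathsf H^2/2\le\mathrm{TV}\le\mathsf H$, and $\mathsf H^2$ is subadditive over products.

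**Lemma 3.** $\ \mathbb E\sum_c\mathsf H_c^2\lesssim\Gamma\varepsilon^{-d(2-a)}$.

*Proof.* The right side equals $N^2\ell^dK^{1-d}$ and tends to infinity. We add up the contributions of the blocks.

*Single blocks.* Only the cell $c_Q$ is involved. By (8), the observation is a function of $(\Phi,I)$, and the law of $\Phi$ does not depend on the sign. Given $\Phi$, expand $J(\nabla u_0+\nabla v_Q)$ in powers of $m_Q$ to degree $2p-1$. The remainder is $O(\varepsilon^{2p})$. Since the moments match, the two laws of $(\Phi,I)$ are within $C\varepsilon^{2p}$ in total variation. All single blocks together contribute $\lesssim N\varepsilon^{2p}\le1$.

*Crowded blocks.* Each contributes at most $2$, through its own cell only. Each contains a candidate with two others within distance $9\ell$. Their expected number is therefore
$$\lesssim N^3\ell^{2d}=N^2\ell^dK^{-d/a}\le N^2\ell^dK^{1-d}.$$

*Pair blocks.* Enlarge the observation to $(m_Q,U_Q,I,I')$, which together with $\mathcal G$ determines both heights. Relative to the product of the symmetric binomial law, the uniform law and counting measure, its density is
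$$\mathbb E\Big[\big(1+\tfrac12\sigma_{c_Q}(-1)^m\big)\,\pi(I,I'\mid W_Q,m,U)\ \Big|\ \mathcal G,\sigma\Big].$$
Here the expectation is over $W_Q$, and $\pi\in[\frac1{16},1]$ is the conditional probability of the indicators. This density is at least $1/32$. Flipping $\sigma_c$ changes it by at most $\delta_c:=\mathbb P(c_Q=c\mid\mathcal G)$. The block therefore contributes
$$\lesssim\sum_c\delta_c^2\le\max_c\delta_c.$$

Given the candidates, the linear map $\xi\mapsto(Z_Q,W_Q)$ preserves volume. Hence $(Z_Q,W_Q)$ has density at most $1$ and uniformly bounded support. Let $\nu_Q$ be the density of $Z_Q$. Given $\mathcal G$, the condition $c_Q=c$ confines $W_Q\in e^\perp$ to a set of diameter $\lesssim\varepsilon r_Q^{-a}$. It follows that
$$\max_c\delta_c\lesssim\frac{(\varepsilon r_Q^{-a})^{d-1}}{\nu_Q(Z_Q)}.$$
The mean of $1/\nu_Q(Z_Q)$ given the candidates is at most the area of the support of $Z_Q$, which is bounded.

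For each scale $r\le h$, the expected number of pair blocks with $r_Q=r$ is $\lesssim N^2\ell^d\cdot Nr^d$. Indeed, if $2r\le h$ then a third candidate lies within $16r$ of the block, and otherwise $Nr^d\gtrsim1$. Since $d>a(d-1)$, the pair blocks contribute in mean
$$\lesssim N^3\ell^d\varepsilon^{d-1}\sum_{r\le h}r^{d-a(d-1)}\lesssim N^2\ell^d(\varepsilon/\eta)^{d-1}=N^2\ell^dK^{1-d}.\qquad∎$$

Call a block *free* if it contains no candidate and meets the support of no private term. Let $\mathsf M_c$ be the total volume of the free blocks with $c_Q=c$, and let $\mathsf M=\sum_c\mathsf M_c$. These quantities are $\mathcal G$-measurable.

**Lemma 4.** $\ \mathbb E(1-\mathsf M)\to0$ *and* $\ \mathbb E\sum_c\mathsf M_c^2\lesssim\varepsilon^{d(2-a)}$.

*Proof.* The blocks cover $[0,1]^d$ up to volume $\lesssim\ell$. Occupied blocks have total volume at most $4N\ell^d$. The expected number of pair blocks is $\lesssim N^2\ell^d$, and each private term meets blocks of total volume $\lesssim h^d=1/N$. Thus $\mathbb E(1-\mathsf M)\lesssim\ell+N\ell^d\to0$.

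Next,
$$\mathbb E\sum_c\mathsf M_c^2\le\ell^{2d}\sum_{Q,Q'}\mathbb P(c_Q=c_{Q'}).$$
Let $t$ be the distance between $x_Q$ and $x_{Q'}$. The probability vanishes unless $t\le\varepsilon$. If $8\ell\le t\le\varepsilon$, choose a scale $r\in(t/16,t/8]$. The $(Q,r)$-term has gradient $r^a\xi'$ at $x_Q$ and vanishes near $x_{Q'}$. Conditioning on all other coefficients gives
$$\mathbb P(c_Q=c_{Q'})\lesssim\varepsilon^d\max(t,\ell)^{-ad}.$$
This bound also holds for $t<8\ell$, since $\ell^a=\varepsilon$. Summing, we obtain $\lesssim\varepsilon^d\int_0^{2\varepsilon}t^{d-1-ad}\,dt\lesssim\varepsilon^{d(2-a)}$. ∎

### Proof of Theorem 2

If $x\in Q$ and $c_Q=(R,A)$, then $|\nabla u(x)-A|\le C_1\varepsilon$ for a constant $C_1$. Choose the following smooth compactly supported functions:

- $\Psi$ on $\mathbb R^d$, equal to $B_1^{2p}$ for $|B|\le C_1$;
- $\vartheta$ on $\mathbb R$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$;
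- for each $R$, a $C/\varepsilon$-Lipschitz cutoff $\vartheta_R$, equal to $1$ within distance $\varepsilon$ of $R$ and to $0$ beyond distance $2\varepsilon$.

For $c=(R,A)$, define
$$f_c\big((x,x_n),T(B)\big)=\varepsilon\,\vartheta_R(x)\,\vartheta(x_n)\,\frac{\Psi((B-A)/\varepsilon)}{J(B)},$$
and set $f_c=0$ on vertical hyperplanes. These functions are uniformly Lipschitz, are bounded by $C\varepsilon$, and have supports of bounded overlap. Every signed sum of them is therefore a bounded multiple of an admissible test function. With $V=V_{S_u}$, this gives
$$\beta(\hat V,V)\gtrsim\sum_c|\hat V(f_c)-V(f_c)|,\qquad V(f_c)=\varepsilon\int\vartheta_R\,\Psi\Big(\frac{\nabla u-A}\varepsilon\Big)dx.\tag{9}$$

Let $V_c$ be the part of the last integral, including the factor $\varepsilon$, that comes from free blocks. By bounded overlap and Lemma 4,
$$\mathbb E\sum_c|V(f_c)-V_c|\lesssim\varepsilon\,\mathbb E(1-\mathsf M+\varepsilon)=o(\varepsilon).\tag{10}$$

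On free blocks, $u_0$ and $c_Q$ are determined by $\mathcal G$. Hence, given $(\mathcal G,\sigma)$, the variable $V_c$ is independent of the data. Put $\bar V_c=\mathbb E[V_c\mid\mathcal G,\sigma]$. Jensen's inequality gives
$$\mathbb E|\hat V(f_c)-V_c|\ge\mathbb E|\hat V(f_c)-\bar V_c|.$$

Changing $\sigma_c$ from $-1$ to $1$ affects $\bar V_c$ only through the free blocks with $c_Q=c$. On such a block, (8) shows that for fixed $\Phi$ the integrand is a polynomial in $m_Q$ of degree at most $2p$, whose coefficient of $m_Q^{2p}$ is $(\chi\sin\Phi)^{2p}$. So $\bar V_c$ increases by exactly $c_1\varepsilon\mathsf M_c$, where
$$c_1=4^{-p}(2p)!\;\mathbb E[\sin^{2p}\Phi]\int\chi^{2p}>0.$$

Condition on $\mathcal G$ and on the other signs. For any statistic $\hat s$, laws $P_\pm$ and real numbers $s_\pm$, one has
$$\mathbb E_+|\hat s-s_+|+\mathbb E_-|\hat s-s_-|\ge|s_+-s_-|\,\big(1-\mathrm{TV}(P_+,P_-)\big).$$
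Applying this and averaging, we get
$$\mathbb E|\hat V(f_c)-\bar V_c|\ge\tfrac12c_1\varepsilon\,\mathbb E\big[\mathsf M_c(1-\mathsf H_c)\big].$$
By the Cauchy–Schwarz inequality and Lemmas 3 and 4, $\mathbb E\sum_c\mathsf M_c\mathsf H_c\le C\sqrt\Gamma$. Together with (9) and (10), this yields
$$\mathbb E\,\beta(\hat V,V)\gtrsim\varepsilon\big(1-C\sqrt\Gamma-o(1)\big).$$
Choose $\lambda$ so that $C\sqrt\Gamma\le1/2$. Since $\varepsilon=\lambda N^{-\alpha}$, and the error $Ce^{-cN}$ from the change of experiment is negligible, the theorem follows. ∎

## The minimax rate

**Corollary 1.** *Let $d\ge2$, $0<a<1$ and $L\ge L_0(d,a)$. Suppose that $0<b\le1$ satisfies $b/(d+2b)\ge\gamma$, which is the case if $b\ge a$. Then, as $N\to\infty$,*
$$\inf_{\hat V}\sup_{\mu\in\mathcal P}\mathbb E\,\beta(\hat V,V_S)\ \asymp\ \inf_{\hat V}\sup_{\mu\in\mathcal P_0}\mathbb E\,\beta(\hat V,V_S)\ \asymp\ N^{-\frac ad-\frac{a(1-a)^2}{d+(3d-1)a-da^2}}.$$

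*Proof.* Combine Theorems 1 and 2, using $\mathcal P_0\subset\mathcal P$ and $\gamma\le a/(d+2a)$. ∎

In this range, neither the singularities nor the unknown density change the order of the risk. When $b/(d+2b)<\gamma$, the two theorems leave a gap. We do not treat curves, higher codimension or noise, and our estimator uses the values of $a$, $b$ and $L$.
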